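\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Mixtures, products and pairwise independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
Seigal and Mont\'ufar proved that, for three binary variables, the mixtures of three product distributions form the closure of the restricted Boltzmann machine with two hidden units. They also described both models by binomial inequalities. We give a short, self-contained proof of these results. If a positive distribution satisfies the inequalities, then lowering two of its entries exhibits it in both models. If a distribution violates them, then it can be rescaled to have pairwise independent variables, and a mixture representation would give three non-zero orthogonal vectors in a plane.
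\end{abstract}

\section{Introduction}

Hidden variables let a graphical model build complicated distributions out of simple ones. A single hidden variable acts by adding product distributions, while a layer of hidden variables acts by multiplying such sums. Mont\'ufar and Morton \cite{MM} compared the two constructions through the following models of $n$ observed binary variables.
\begin{enumerate}
\item The \emph{mixture model} $\Mcal_{n,k}$ is the set of distributions on $\{0,1\}^n$ of non-negative rank at most $k$. Here a tensor has \emph{non-negative rank at most $k$} if it is a sum of $k$ terms $a \otimes b \otimes \cdots \otimes c$ with $a, b, \ldots, c \in \RR^2_{\geq 0}$.
\item The \emph{restricted Boltzmann machine} $\RBM_{n,m}$ is the set of distributions on $\{0,1\}^n$ that are entrywise products $f_1 * \cdots * f_m$ of tensors of non-negative rank at most two.
\end{enumerate}
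As in \cite{SM}, the vectors may have zero entries. Normalizing constants can be absorbed into them.

We take $n = 3$. A joint distribution of $X_1, X_2, X_3$ is then a $2 \times 2 \times 2$ tensor $p = (p_{ijk})$ in the simplex $\Delta_7$. Setting the $r$th index equal to $h \in \{0,1\}$ gives a $2 \times 2$ slice, such as $p_{h\cdot\cdot}$ for $r = 1$. We write $d_{r,h} = d_{r,h}(p)$ for its determinant:
\begin{gather*}
d_{1,h} = p_{h00}p_{h11} - p_{h01}p_{h10}, \qquad
d_{2,h} = p_{0h0}p_{1h1} - p_{0h1}p_{1h0}, \\
d_{3,h} = p_{00h}p_{11h} - p_{01h}p_{10h}.
\end{gather*}
Consider the closed set
\[
\Scal = \{\, p \in \Delta_7 \;:\; d_{r,0}\, d_{r,1} \geq 0 \ \text{ for some } r \in \{1,2,3\} \,\}.
\]
It is the union of the six basic semi-algebraic sets $\{d_{r,0} \geq 0,\ d_{r,1} \geq 0\}$ and $\{d_{r,0} \leq 0,\ d_{r,1} \leq 0\}$ listed in \cite{SM}. Our purpose is to give a simple proof of the next two results of Seigal and Mont\'ufar \cite[Theorems 1.1 and 1.2, Corollary 1.3]{SM}.

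\begin{theorem} \label{thm:rbm}
A strictly positive distribution lies in $\RBM_{3,2}$ if and only if it lies in $\Scal$.
\end{theorem}

\begin{theorem} \label{thm:eq}
On the whole simplex, $\Mcal_{3,3} = \overline{\RBM_{3,2}} = \Scal$. The models $\Mcal_{3,3}$ and $\RBM_{3,2}$ contain the same strictly positive distributions.
\end{theorem}

The bar denotes Euclidean closure, and it cannot be dropped \cite[Example 2.2]{SM}. Our proof also gives a statistical meaning to the distributions that the models miss. A \emph{rescaling} of $p$ is a distribution of the form
\begin{equation} \label{eq:rescale}
q_{ijk} = \frac{1}{Z}\, u_i v_j w_k \, p_{ijk}, \qquad u, v, w \in \RR^2_{>0},
\end{equation}
where $Z > 0$ makes the entries sum to one.

\begin{corollary} \label{cor:pairwise}
A distribution lies outside $\Mcal_{3,3}$ if and only if it has a rescaling under which $X_1, X_2, X_3$ are pairwise independent but not mutually independent.
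\end{corollary}

The proof in \cite{SM} starts from the theorem of Allman, Rhodes, Sturmfels and Zwiernik \cite{ARSZ} that characterizes $\Mcal_{3,2}$ by supermodularity. It obtains Theorem \ref{thm:rbm} by computing a Minkowski sum of two polyhedral cones. For Theorem \ref{thm:eq}, one containment uses a further decomposition, chosen with the help of triangulations of the cube. The other uses a case analysis of the signs that can change when a rank one tensor is added to a rank two tensor. Sonthalia, Seigal and Mont\'ufar \cite{SSM} later determined all Minkowski sums of supermodular cones. This covers the polyhedral step, but the passage from cones back to $\RBM_{3,2}$ still requires \cite{ARSZ}. The boundary components of $\Mcal_{3,3}$ were confirmed by computer algebra in \cite{ABE}.

The proof below needs no description of $\Mcal_{3,2}$, no polyhedral geometry and no enumeration of sign patterns. Its tools are the intermediate value theorem and linear algebra in dimension two. Some of its ingredients are known, and we credit them where they occur, but every step is proved here. The main step, which we have not seen elsewhere, is the reduction to pairwise independence in Lemma \ref{lem:rescale}.

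We prove Theorem \ref{thm:rbm} in Section \ref{sec:rbm}, and Theorem \ref{thm:eq} and its corollary in Section \ref{sec:eq}. Section \ref{sec:outlook} comments on more than three variables.

\section{The inequalities for $\boldsymbol{\RBM_{3,2}}$} \label{sec:rbm}

The set $\Scal$ and the two models are preserved when we permute the variables or exchange the two states of a variable. We write $e_0, e_1$ for the standard basis of $\RR^2$, and $\one = e_0 + e_1$.

We begin with one construction that serves both models. It uses the idea that a hidden unit can add mass along an edge of the cube, which appears in work of Mont\'ufar and Ay \cite{MA}. A version for a single entry is used in \cite[Lemma 5.2]{SM}.

\begin{lemma} \label{lem:build}
Every $p \in \Scal$ lies in $\Mcal_{3,3}$. If $p$ is strictly positive, it also lies in $\RBM_{3,2}$.
\end{lemma}

\begin{proof}
Permute the variables so that $d_{1,0}\, d_{1,1} \geq 0$. Exchanging the states of $X_2$ negates both determinants, so we may assume that both are non-negative.

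For $h = 0,1$, lower the entry $p_{h11}$ towards zero. The determinant $d_{1,h}$ moves continuously from a non-negative value to $-p_{h01}p_{h10} \leq 0$, so we can stop at a point where it vanishes. Call the resulting tensor $q$. Its slices $q_{0\cdot\cdot}$ and $q_{1\cdot\cdot}$ are non-negative matrices of rank at most one, hence $q = e_0 \otimes q_{0\cdot\cdot} + e_1 \otimes q_{1\cdot\cdot}$ has non-negative rank at most two. With $s_h = p_{h11} - q_{h11} \geq 0$, we have
\[
p = q + s \otimes e_1 \otimes e_1 \in \Mcal_{3,3}.
\]
If $p$ is strictly positive, then $q_{h11} = p_{h01}p_{h10}/p_{h00} > 0$. With $t_h = s_h / q_{h11} \geq 0$, we have
\[
p = q * (\one \otimes \one \otimes \one + t \otimes e_1 \otimes e_1) \in \RBM_{3,2}. \qedhere
\]
\end{proof}

For the converse we use a determinant identity from \cite[Lemma 2.1]{ARSZ}. The comparison of signs is implicit in \cite[Section 2]{SM}, and appears for general $n$ in \cite{SSM}.

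\begin{lemma} \label{lem:signs}
The model $\RBM_{3,2}$ is contained in $\Scal$.
\end{lemma}

\begin{proof}
Let $p = f * g$, where $f$ and $g$ have non-negative rank at most two, and write $f = a \otimes b \otimes c + a' \otimes b' \otimes c'$. Let $\sigma_1, \sigma_2, \sigma_3 \in \{\pm 1\}$ be the signs of $\det[a\ a']$, $\det[b\ b']$, $\det[c\ c']$, counting zero as positive. Define $\tau_1, \tau_2, \tau_3$ in the same way from $g$. Two of the three signs $\sigma_r \tau_r$ agree. After permuting the variables we have $\sigma_2\tau_2 = \sigma_3\tau_3$, that is, $\sigma_2\sigma_3 = \tau_2\tau_3$.

The factorization $f_{h\cdot\cdot} = [b\ b'] \diag(a_h, a'_h)\, [c\ c']^\top$ gives
\[
d_{1,h}(f) = a_h a'_h \det[b\ b'] \det[c\ c'],
\]
and likewise for $g$. Hence the four numbers $d_{1,h}(f)$, $d_{1,h}(g)$ are all non-negative or all non-positive. In the first case, multiplying
\[
f_{h00}f_{h11} \geq f_{h01}f_{h10} \qquad \text{and} \qquad g_{h00}g_{h11} \geq g_{h01}g_{h10}
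\]
gives $d_{1,h}(p) \geq 0$ for $h = 0,1$. In the second case all these inequalities are reversed. Either way, $p \in \Scal$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rbm}]
Combine Lemmas \ref{lem:build} and \ref{lem:signs}.
\end{proof}

\section{Equality of the two models} \label{sec:eq}

It remains to see why a mixture of three products must lie in $\Scal$. The rescaling \eqref{eq:rescale} multiplies each slice determinant by a positive number; for instance,
\[
d_{1,h}(q) = Z^{-2}\, u_h^2\, v_0 v_1 w_0 w_1 \, d_{1,h}(p).
\]
It also sends $a \otimes b \otimes c$ to $Z^{-1}(u * a) \otimes (v * b) \otimes (w * c)$, and its inverse is again a rescaling. Rescaling therefore changes neither membership in $\Scal$ nor membership in $\Mcal_{3,3}$. We use this freedom to remove all three pairwise correlations.

\begin{lemma} \label{lem:rescale}
Every $p \in \Delta_7 \setminus \Scal$ has a rescaling under which $X_1, X_2, X_3$ are pairwise independent.
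\end{lemma}

\begin{proof}
Since $d_{1,0}\, d_{1,1} < 0$, the determinant vanishes at an interior point of the segment from $p_{0\cdot\cdot}$ to $p_{1\cdot\cdot}$. The same holds in the other two directions. So there are $u, v, w \in \RR^2_{>0}$ for which the three matrices
\[
u_0\, p_{0\cdot\cdot} + u_1\, p_{1\cdot\cdot}, \qquad
v_0\, p_{\cdot 0\cdot} + v_1\, p_{\cdot 1\cdot}, \qquad
w_0\, p_{\cdot\cdot 0} + w_1\, p_{\cdot\cdot 1}
\]
are singular. Define $q$ by \eqref{eq:rescale}. Under $q$, the joint distribution of $X_2$ and $X_3$ is
\[
q_{0\cdot\cdot} + q_{1\cdot\cdot} = Z^{-1} \diag(v)\, (u_0\, p_{0\cdot\cdot} + u_1\, p_{1\cdot\cdot}) \diag(w).
\]
This matrix has rank one, so $X_2$ and $X_3$ are independent. The other two singular matrices give the other two pairs in the same way.
\end{proof}

The next lemma combines two classical observations. Covariances in a mixture of products are inner products of centered conditional means, as in latent structure analysis \cite{LH}. Orthogonality limits the number of pairwise independent variables on a finite probability space, as in \cite{L}.

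\begin{lemma} \label{lem:plane}
If $X_1, X_2, X_3$ are pairwise independent under $q \in \Mcal_{3,3}$, then $q$ is a product distribution.
\end{lemma}

\begin{proof}
Discarding zero terms and normalizing the others, write
\[
q = \sum_{y=1}^{\ell} \lambda_y \; a^{(y)} \otimes b^{(y)} \otimes c^{(y)}, \qquad \ell \leq 3,
\]
where the factors are probability vectors and the weights $\lambda_y > 0$ sum to one. Let $m_r(y)$ be the probability that $X_r = 1$ in the $y$th component, and set $\varphi_r(y) = m_r(y) - \EE[X_r]$. Equip $\RR^\ell$ with the inner product $\langle \varphi, \psi \rangle = \sum_y \lambda_y \varphi(y)\psi(y)$. The vectors $\varphi_1, \varphi_2, \varphi_3$ lie in the subspace $\{\varphi : \sum_y \lambda_y \varphi(y) = 0\}$, which has dimension at most two. Each component is a product distribution, so for $r \neq r'$ we have
\[
\langle \varphi_r, \varphi_{r'} \rangle
= \sum_y \lambda_y\, m_r(y)\, m_{r'}(y) - \EE[X_r]\,\EE[X_{r'}]
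= \operatorname{Cov}(X_r, X_{r'}) = 0.
\]
A plane does not contain three non-zero orthogonal vectors. Hence one of the $\varphi_r$ vanishes, say $\varphi_1$. Then all the $a^{(y)}$ equal one vector $a$, and $q = a \otimes N$, where $N$ is the joint distribution of $X_2$ and $X_3$. These two variables are independent, so $q$ is a product distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
Suppose that $p \in \Mcal_{3,3} \setminus \Scal$. By Lemma \ref{lem:rescale} it has a pairwise independent rescaling $q$, which also lies in $\Mcal_{3,3} \setminus \Scal$. By Lemma \ref{lem:plane}, $q$ is a product distribution. All its slice determinants then vanish, contradicting $q \notin \Scal$. Thus $\Mcal_{3,3} \subseteq \Scal$, and Lemma \ref{lem:build} gives $\Mcal_{3,3} = \Scal$. By Theorem \ref{thm:rbm}, the two models have the same strictly positive elements.

Since $\Scal$ is closed, Lemma \ref{lem:signs} gives $\overline{\RBM_{3,2}} \subseteq \Scal$. Conversely, take $p \in \Mcal_{3,3}$, add $\epsilon \one$ to each of the nine vectors in a decomposition of $p$, and normalize. For $\epsilon > 0$ the result is a strictly positive element of $\Mcal_{3,3}$, hence of $\RBM_{3,2}$. It tends to $p$ as $\epsilon \to 0$, so $\Mcal_{3,3} \subseteq \overline{\RBM_{3,2}}$.
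\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pairwise}]
If $p \notin \Mcal_{3,3} = \Scal$, then Lemma \ref{lem:rescale} gives a pairwise independent rescaling. It lies outside $\Mcal_{3,3}$, so it is not a product distribution. If $p \in \Mcal_{3,3}$, then every pairwise independent rescaling of $p$ is a product distribution, by Lemma \ref{lem:plane}.
\end{proof}

\begin{example}
Let $p_{ijk} = \frac18 \left(1 + \theta\, (-1)^{i+j+k}\right)$ with $0 < |\theta| \leq 1$. Each pair of variables is uniformly distributed, but $p$ is not uniform. Hence $p \notin \Mcal_{3,3}$, in agreement with the values $d_{r,0} = -d_{r,1} = \theta/16$. At $\theta = \pm 1$ we obtain Bernstein's classical example of pairwise independence without mutual independence. These two distributions are the ones shown in \cite[Section 6]{SM} to maximize the divergence to the model.
\end{example}

\section{Outlook} \label{sec:outlook}

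The dimension count in Lemma \ref{lem:plane} works for any $n$ and $k$. For a pairwise independent distribution in $\Mcal_{n,k}$, at most $k-1$ of the vectors $\varphi_r$ are non-zero. So all but at most $k-1$ of the variables split off as independent factors.

The proof of Lemma \ref{lem:rescale} is special to three variables. Each pair omits exactly one variable, and only the weights on that variable affect whether the pair is independent. The three conditions can therefore be solved separately. For $n \geq 4$ there are $\binom{n}{2}$ covariances but only $n$ effective rescaling parameters. It would be interesting to know which inequalities for $\Mcal_{n,k}$ can be obtained by making only some of the covariances vanish.

\end{document}
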